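\documentclass[11pt,fleqn]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\vc}[1]{{\boldsymbol{#1}}}
\newcommand{\X}{\boldsymbol{X}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathfrak{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\psilow}{\psi_{\rm L}}
\DeclareMathOperator{\dom}{dom}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{setup}{Setup}
\numberwithin{equation}{section}

\title{Persistent Reductions without Subdifferential Calculus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a large class of possibly non-convex and discontinuous losses with polyhedral regularization, a theorem of Jalali confines the support of every optimal solution to the extreme rays of a cone built from the data. We give a short, self-contained proof. A point that uses any other feature can be moved toward the reference point of the loss, and also away from the origin. The two resulting inequalities contradict the hypothesis on the regularization parameter. The only outside fact we need is that a lower semicontinuous function attains its minimum on a compact set. The proof also removes the regularity and rank assumptions of the original theorem, covers local minimizers, and avoids an optimality lemma of the original proof which fails as stated.
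\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

\paragraph{The Problem Statement.}
Let $\X=\begin{bmatrix}\vc{x}_1&\cdots&\vc{x}_p\end{bmatrix}\in\R^{n\times p}$ and $\eta>0$. As in \cite[Section~1]{Jal20}, the loss $f:\R^n\to\R\cup\{+\infty\}$ is always proper and lower semicontinuous (lsc). We study
\begin{align}\label{prob:full}
\min_{\vc{\beta}}~~ f(\X\vc{\beta})+\eta\,\vc{1}^T\vc{\beta}
\quad\text{subject to}\quad \vc{\beta}\in\R_+^p .
\end{align}
Regularization by any level-bounded polyhedral gauge takes this form after a change of $\X$. For the $\ell_1$ norm, for instance, one uses $\begin{bmatrix}-\X&\X\end{bmatrix}$. Keeping only the features in a set $\I\subseteq\{1,\dots,p\}$ gives the reduced problem
\begin{align}\label{prob:reduced}
\min_{\vc{\beta}}~~ f(\X\vc{\beta})+\eta\,\vc{1}^T\vc{\beta}
\quad\text{subject to}\quad \vc{\beta}\in\R_+^p,\quad \beta_i=0~~\forall i\notin\I .
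\end{align}

\paragraph{The Guarantee.}
The loss comes with a reference point $\vc{y}$, which for least squares is the response. For a scale $\alpha>0$, form the cone
\begin{align}\label{eq:cone}
\T\coloneqq\Bigl\{\sum_{i=1}^p\lambda_i(\vc{x}_i-\alpha\vc{y}):~\vc{\lambda}\in\R_+^p\Bigr\},
\end{align}
and call an index $i$ \emph{extreme} if $\vc{x}_i-\alpha\vc{y}$ generates an extreme ray of $\T$. Jalali's main theorem \cite[Theorem~2]{Jal20} gives conditions under which \eqref{prob:full} and \eqref{prob:reduced} are equivalent whenever $\I$ contains all extreme indices. One set $\I$ then serves a whole class of losses, and the reduction is called \emph{persistent}.

\paragraph{The Argument.}
If $j$ is not extreme, then $\vc{y}$ is a linear combination of the columns with total weight $1/\alpha$, in which only the weight of $\vc{x}_j$ can be negative. The constraint $\vc{\beta}\geq\vc{0}$ does not prevent a point with $\beta_j>0$ from taking a small step toward this combination. Nor does it prevent scaling $\vc{\beta}$ up. At a minimizer neither move helps. The first move then bounds the loss from above and the second bounds it from below, and the hypothesis on $\eta$ makes these bounds incompatible.

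\paragraph{Main Contributions.}
The only earlier proof we know is the one in \cite{Jal20}. It combines three propositions with an optimality lemma derived from the calculus of subdifferentially regular functions. Both moves are present there in substance, and our contribution is a more direct way to carry them out.
(i)~We prove the full theorem from two elementary facts, one about the data alone and one about the loss alone. No subgradients, chain or sum rules, or rescaling of the problem are involved.
(ii)~The proof needs fewer hypotheses and applies to all local minimizers.
(iii)~It does not pass through the optimality lemma, to which Appendix~\ref{sec:example} gives a counterexample.
(iv)~For least squares, the same two moves show that the upper bound on $\eta$ can be dropped.
Section~\ref{sec:disc} compares the two proofs and credits the ideas we borrow.

\section{The Main Results}\label{sec:main}

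Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:thm} states the theorem and proves it from two short propositions, which are established in Section~\ref{sec:ingredients}. Section~\ref{sec:ls} is a by-product and is not needed for the main theorem.

\subsection{Preliminaries}\label{sec:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $\vc{e}_j$ for the $j$-th standard basis vector, and $[a]_+=\max\{a,0\}$. A ray of a convex cone is extreme if two members of the cone can sum to a point of the ray only when both lie on it. Problem \eqref{prob:full} is \emph{feasible} if its objective is finite somewhere on $\R_+^p$. Local minimizers are understood to have finite objective value.

The subderivative of $f$ at $\vc{w}\in\dom f$ is
\begin{align*}
\dd f(\vc{w})(\vc{z})\coloneqq\liminf_{\tau\searrow0,~\vc{v}\to\vc{z}}\frac{f(\vc{w}+\tau\vc{v})-f(\vc{w})}{\tau}\in[-\infty,+\infty].
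\end{align*}
For $\gamma\in[0,1]$, put $f_\gamma(\vc{w})\coloneqq f(\vc{w})-\gamma\,\dd f(\vc{w})(\vc{w})$ on $\dom f$, with $f_0=f$. Its conjugate is
\begin{align*}
(f_\gamma)^\star(\vc{h})\coloneqq\sup_{\vc{w}\in\dom f}\bigl\{\ip{\vc{h}}{\vc{w}}-f_\gamma(\vc{w})\bigr\}.
\end{align*}

\subsection{The Assumptions and The Main Theorem}\label{sec:thm}

The next two conditions are those of \cite[Setups~1 and~2]{Jal20}.

\paragraph{On the Loss.}
The first is a relaxation of star-convexity.

\begin{setup}\label{setup:loss}
There are $\vc{y}\in\R^n$ and $\psilow\in\R$ such that, for all $\vc{u}\in\dom f$ and $\lambda\in(0,1)$,
\begin{align*}
f(\lambda\vc{u}+(1-\lambda)\vc{y})-\psilow\leq\lambda\,(f(\vc{u})-\psilow)
\qquad\text{and}\qquad
f(\lambda\vc{u}+(1-\lambda)\vc{y})\leq f(\vc{u}).
\end{align*}
\end{setup}

With $t=1-\lambda$, the two inequalities merge into one:
\begin{align}\label{eq:star}
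f(\vc{u}+t(\vc{y}-\vc{u}))\leq f(\vc{u})-t\,[f(\vc{u})-\psilow]_+
\qquad\text{for all } \vc{u}\in\dom f,~t\in(0,1).
\end{align}

\paragraph{On Data.}
The second places the columns and the scaled reference point in convex position.

\begin{setup}[Vertex Non-cover Condition]\label{setup:data}
The point $\alpha\vc{y}$ is not a column of $\X$, and each of the points $\vc{x}_1,\dots,\vc{x}_p,\alpha\vc{y}$ is a vertex of their convex hull.
\end{setup}

\paragraph{The Main Theorem.}
We prove the following slightly stronger form of \cite[Theorem~2]{Jal20}.

\begin{theorem}[Main Theorem]\label{thm:main}
Let \eqref{prob:full} be feasible, and let Setups~\ref{setup:loss} and~\ref{setup:data} hold with some $\vc{y}$, $\psilow$, and $\alpha>0$. Suppose that for some $\gamma\in[0,1]$ and $\vc{h}\in\R^n$, the quantities $m\coloneqq-\min_i\ip{\vc{x}_i}{\vc{h}}$ and $c\coloneqq-(f_\gamma)^\star(\vc{h})$ satisfy
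\begin{align}\label{eq:eta}
\max\{\eta,~m+\gamma\eta\}<\alpha\,(c-\psilow).
\end{align}
Let $\I$ contain every extreme index. Then every local minimizer of \eqref{prob:full} is supported on $\I$. Moreover, \eqref{prob:full} and \eqref{prob:reduced} have the same optimal value and the same nonempty set of optimal solutions.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose a local minimizer $\vc{\beta}$ has $\beta_j>0$ for a non-extreme index $j$. Put $\vc{u}=\X\vc{\beta}$ and $s=\vc{1}^T\vc{\beta}>0$.

\emph{Moving toward $\vc{y}$.} Proposition~\ref{prop:data} gives $\vc{d}$ with $\X\vc{d}=\vc{y}$, $\vc{1}^T\vc{d}=1/\alpha$, and $d_i\geq0$ for $i\neq j$. Since $\beta_j>0$, the vector $(1-t)\vc{\beta}+t\vc{d}$ is nonnegative for small $t>0$. By \eqref{eq:star}, passing to it changes the objective by at most $t\eta(1/\alpha-s)-t\,[f(\vc{u})-\psilow]_+$. Local optimality therefore gives
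\begin{align}\label{eq:upper}
[f(\vc{u})-\psilow]_+\leq\eta\,(1/\alpha-s),
\qquad\text{and in particular}\qquad \alpha s\leq1 .
\end{align}

\emph{Moving away from the origin.} For small $\epsilon>0$, comparing $\vc{\beta}$ with $(1+\epsilon)\vc{\beta}$ gives
\begin{align}\label{eq:radial}
f((1+\epsilon)\vc{u})+\epsilon\eta s\geq f(\vc{u}).
\end{align}
So Proposition~\ref{prop:loss} applies with $b=(1+\epsilon)\eta s$. It yields points $\vc{w}_\epsilon$, tending to $\vc{u}$ as $\epsilon\searrow0$, with $f(\vc{w}_\epsilon)\leq f(\vc{u})$ and $\dd f(\vc{w}_\epsilon)(\vc{w}_\epsilon)\geq-(1+\epsilon)^2\eta s$. By the definition of $c$,
\begin{align*}
c\leq f_\gamma(\vc{w}_\epsilon)-\ip{\vc{h}}{\vc{w}_\epsilon}
\leq f(\vc{u})+\gamma(1+\epsilon)^2\eta s-\ip{\vc{h}}{\vc{w}_\epsilon}.
\end{align*}
Letting $\epsilon\searrow0$ and using $-\ip{\vc{h}}{\vc{u}}=-\sum_i\beta_i\ip{\vc{x}_i}{\vc{h}}\leq ms$, we get
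\begin{align}\label{eq:lower}
c\leq f(\vc{u})+(m+\gamma\eta)\,s .
\end{align}

\emph{Conclusion.} By \eqref{eq:upper} and \eqref{eq:lower}, and because $\alpha s\in[0,1]$,
\begin{align*}
\alpha\,(c-\psilow)\leq(1-\alpha s)\,\eta+\alpha s\,(m+\gamma\eta)\leq\max\{\eta,~m+\gamma\eta\}.
\end{align*}
This contradicts \eqref{eq:eta} and proves the first claim.

The second claim follows from the first once \eqref{prob:full} has a global minimizer. Letting $t\nearrow1$ in \eqref{eq:star} and using lower semicontinuity shows that $f\geq f(\vc{y})>-\infty$. The sublevel sets of the objective on $\R_+^p$ are thus compact, and the minimum is attained.
\end{proof}

We record how the statement relates to the original one.
\begin{itemize}
\item The condition on $\eta$ in \cite[Theorem~2]{Jal20} is $(1-\gamma)\eta\leq m<\alpha(c-\psilow)-\gamma\eta$. Adding $\gamma\eta$ throughout turns it into $\eta\leq m+\gamma\eta<\alpha(c-\psilow)$, which implies \eqref{eq:eta}.

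\item The original theorem further assumes that $f$ is subdifferentially regular on $\X\R_+^p$. It also assumes that either $\X$ has rank $n$, or $f$ is convex with a domain that cannot be separated from the range of $\X$. Neither assumption is needed here.

\item If $f$ is Lipschitz near $\vc{u}$, then \eqref{eq:radial} gives $\dd f(\vc{u})(\vc{u})\geq-\eta s$ at once. One can then take $\vc{w}_\epsilon=\vc{u}$ and skip Proposition~\ref{prop:loss}. This covers every finite convex loss, including all the examples in \cite[Section~2.3]{Jal20}.
\end{itemize}

\subsection{A Special Case; Regularized Least-Squares}\label{sec:ls}

For the squared loss, \cite[Theorem~3]{Jal20} requires $0<\eta<2\alpha\norm{\vc{y}}^2-2\max_i\ip{\vc{x}_i}{\vc{y}}$, and \cite[Appendix~B]{Jal20} explores how far this interval can be enlarged. Evaluating the two moves exactly shows that once the interval is nonempty, every $\eta>0$ is allowed.

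\begin{theorem}\label{thm:ls}
Let $f(\vc{u})=\norm{\vc{u}-\vc{y}}^2$. Suppose Setup~\ref{setup:data} holds with some $\alpha>0$, and $\max_i\ip{\vc{x}_i}{\vc{y}}<\alpha\norm{\vc{y}}^2$. Then, for every $\eta>0$, all minimizers of \eqref{prob:full} are supported on the extreme indices.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:ls}]
Suppose not. Take $\vc{\beta},\vc{u},s,\vc{d}$ as in the previous proof, and put $\vc{r}=\vc{y}-\vc{u}$. Differentiating the objective along $\vc{d}-\vc{\beta}$ and along $\pm\vc{\beta}$ gives $2\norm{\vc{r}}^2\leq\eta(1/\alpha-s)$ and $2\ip{\vc{r}}{\vc{u}}=\eta s$. Hence $2\ip{\vc{r}}{\vc{y}}\leq\eta/\alpha$ and $\ip{\vc{u}}{\vc{y}}=\norm{\vc{u}}^2+\eta s/2>0$. The Cauchy--Schwarz inequality $\ip{\vc{u}}{\vc{y}}^2\leq\norm{\vc{u}}^2\norm{\vc{y}}^2$ rearranges to the first inequality in
\begin{align*}
\eta s\norm{\vc{y}}^2=2\ip{\vc{r}}{\vc{u}}\norm{\vc{y}}^2
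\leq2\ip{\vc{r}}{\vc{y}}\ip{\vc{u}}{\vc{y}}
\leq\frac{\eta}{\alpha}\ip{\vc{u}}{\vc{y}}
\leq\frac{\eta s}{\alpha}\max_i\ip{\vc{x}_i}{\vc{y}}.
\end{align*}
Dividing by $\eta s>0$ contradicts the hypothesis.
\end{proof}

For unit-norm columns and $\alpha=1/\norm{\vc{y}}$, both hypotheses hold as soon as $\vc{y}/\norm{\vc{y}}$ is not a column of $\X$.

\section{The Two Ingredients of Theorem~\ref{thm:main}}\label{sec:ingredients}

The first ingredient concerns only the data.

\begin{proposition}\label{prop:data}
Assume Setup~\ref{setup:data}. If $j$ is not extreme, then there is $\vc{d}\in\R^p$ with $\X\vc{d}=\vc{y}$, $\vc{1}^T\vc{d}=1/\alpha$, and $d_i\geq0$ for all $i\neq j$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:data}]
The vector $\vc{x}_j-\alpha\vc{y}$ is a sum of two members of $\T$, one of which lies off its ray. Expanding both in the generators of $\T$ gives $\vc{\lambda}\in\R_+^p$, with $\lambda_k>0$ for some $\vc{x}_k\neq\vc{x}_j$, such that
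\begin{align*}
\vc{x}_j=\X\vc{\lambda}+(1-\vc{1}^T\vc{\lambda})\,\alpha\vc{y}.
\end{align*}
Since $\vc{x}_j$ is a vertex, the right-hand side cannot be a convex combination, so $\vc{1}^T\vc{\lambda}>1$. Take $\vc{d}=(\vc{\lambda}-\vc{e}_j)/\bigl(\alpha(\vc{1}^T\vc{\lambda}-1)\bigr)$.
\end{proof}

The second concerns only the loss. Inequality \eqref{eq:radial} controls $f$ along a single ray, whereas the subderivative also looks in nearby directions. Minimizing over a thin cone around that ray produces a point at which those directions are controlled too.

\begin{proposition}\label{prop:loss}
Let $f:\R^n\to\R\cup\{+\infty\}$ be lsc, let $\vc{u}\in\dom f$, and let $b,\epsilon>0$ satisfy $f((1+\epsilon)\vc{u})+b\epsilon>f(\vc{u})$. Then there is $\vc{w}$ with
\begin{align*}
\norm{\vc{w}-\vc{u}}\leq\epsilon\,(1+\norm{\vc{u}}),\qquad
f(\vc{w})\leq f(\vc{u}),\qquad
\dd f(\vc{w})(\vc{w})\geq-(1+\epsilon)\,b .
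\end{align*}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{prop:loss}]
Consider the compact set
\begin{align*}
D\coloneqq\bigl\{(\vc{w},t):~1\leq t\leq1+\epsilon,~~\norm{\vc{w}-t\vc{u}}\leq\rho\,(t-1)\bigr\}.
\end{align*}
By lower semicontinuity, we can fix $\rho\in(0,1]$ so small that $f(\vc{w})+b\epsilon>f(\vc{u})$ whenever $(\vc{w},1+\epsilon)\in D$. Let $(\vc{w},t)$ minimize $f(\vc{w})+bt$ over $D$. Membership in $D$ gives the first claim. Comparison with $(\vc{u},1)\in D$ gives $f(\vc{w})+b(t-1)\leq f(\vc{u})$. This proves the second claim and forces $t<1+\epsilon$.

If $\norm{\vc{v}-\vc{w}}\leq\rho$ and $\tau>0$, then
\begin{align*}
\norm{\vc{w}+\tau\vc{v}-(1+\tau)t\vc{u}}
\leq(1+\tau)\norm{\vc{w}-t\vc{u}}+\tau\norm{\vc{v}-\vc{w}}
\leq\rho\,\bigl((1+\tau)t-1\bigr).
\end{align*}
So $(\vc{w}+\tau\vc{v},(1+\tau)t)\in D$ once $\tau$ is small enough that $(1+\tau)t\leq1+\epsilon$. Minimality then gives $f(\vc{w}+\tau\vc{v})-f(\vc{w})\geq-\tau bt$. Therefore $\dd f(\vc{w})(\vc{w})\geq-bt\geq-(1+\epsilon)b$.
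\end{proof}

\section{Discussions}\label{sec:disc}

\subsection{Comparison with the Original Proof}

The proof in \cite{Jal20} has three parts, which we take in turn.

\medskip$\diamond$
\emph{The upper bound.} For global minimizers and $\alpha=1$, inequality \eqref{eq:upper} is the conclusion of \cite[Proposition~11]{Jal20}. There it is obtained by eliminating $\vc{x}_j$ from a noisy representation of $\vc{y}$, renormalizing, and applying the two parts of Setup~\ref{setup:loss} separately. A shorter route through subgradients is given for finite convex losses in \cite[Remark~12]{Jal20}. A small step toward the fixed vector $\vc{d}$ makes this bookkeeping unnecessary for every loss. Proposition~\ref{prop:data} is essentially the tangent cone observation of \cite[Lemma~27]{Jal20}, written in terms of coefficients.

\medskip$\diamond$
\emph{The lower bound.} Inequality \eqref{eq:lower} is a rearrangement of \cite[Proposition~13]{Jal20}. Its proof there rests on \cite[Lemma~3]{Jal20}, which invokes a chain rule, a sum rule, Fermat's rule, and the duality between subgradients and subderivatives of regular functions, all from \cite{RW09}. This is where the regularity and rank assumptions come from. The one minimization in Proposition~\ref{prop:loss} replaces all of it. The reason so little suffices is that $(f_\gamma)^\star$ bounds $f_\gamma$ at every point, so we need no optimality condition at $\vc{u}$ itself.

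\medskip$\diamond$
\emph{The scale.} The original proof reaches general $\alpha$ by checking that its hypotheses are preserved under epi-multiplication \cite[Proposition~14]{Jal20}. This part disappears, because $\alpha$ enters our argument only through $\vc{1}^T\vc{d}=1/\alpha$.

\subsection{Connections}

Three other lines of work bear on the argument. None of their results is used in our proofs.

\medskip$\diamond$
\emph{Multidirectional mean value inequalities} are the source of the technique in Proposition~\ref{prop:loss}. Minimizing over the convex hull of a point and a ball, a so-called drop, is a standard device in that area. See Clarke and Ledyaev \cite{CL94}, the treatment of their inequality and of Subbotin's theorem in \cite[Chapter~3]{CLSW98}, and \cite{ACL99}. Proposition~\ref{prop:loss} adapts the device to the radial direction.

\medskip$\diamond$
\emph{Tangent cones of the data} were first used to bound supports by Jalali and Willett \cite[Supplementary Material, Lemma~17]{JW17}. They treat $\ell_1$ minimization under an affine constraint, with data on the unit sphere.

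\medskip$\diamond$
\emph{The geometry of the lasso} provides the context for Theorem~\ref{thm:ls}. Sepehri and Harris \cite{SH15} identify the signed supports that can occur, over all responses, with the faces of the convex hull of the signed columns. Theorem~\ref{thm:ls} fixes the response and restricts the columns that can occur along the whole regularization path.

\appendix

\section{On the Optimality Condition}\label{sec:example}

This appendix explains why the proof of Theorem~\ref{thm:main} passes to nearby points $\vc{w}_\epsilon$. For a regular lsc loss and $\X$ of rank $n$, \cite[Lemma~3]{Jal20} asserts that every local minimizer of \eqref{prob:full} satisfies
\begin{align}\label{eq:false}
\dd f(\X\vc{\beta})(\X\vc{\beta})+\eta\,\vc{1}^T\vc{\beta}\geq0 .
\end{align}
This can fail, even under Setup~\ref{setup:loss}.

Let $\X$ be the $2\times2$ identity, $\eta=1$, and $\vc{y}=(2,-1)$. Let $C$ be the closed disc of radius $2$ centered at $(1,-2)$. It contains $\vc{y}$ in its interior and meets $\R_+^2$ only at $\vc{e}_1$. Define
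\begin{align*}
f(\vc{u})=\begin{cases}\norm{\vc{u}-\vc{y}}^2&\vc{u}\in C,\\ 4\norm{\vc{u}-\vc{y}}^2&\vc{u}\notin C.\end{cases}
\end{align*}
This loss is finite and lsc, and it satisfies Setup~\ref{setup:loss} with $\psilow=0$. Off the boundary of $C$ it is smooth. At a boundary point $\vc{u}$, its epigraph agrees near $(\vc{u},f(\vc{u}))$ with the closed convex set $\{(\vc{w},a):\vc{w}\in C,~a\geq\norm{\vc{w}-\vc{y}}^2\}$. Hence $f$ is subdifferentially regular everywhere.

The objective equals $3$ at $\vc{e}_1$ and is at least $4$ elsewhere on $\R_+^2$, so $\vc{e}_1$ is the global minimizer. The direction $\vc{e}_1$ is tangent to $C$ at the point $\vc{e}_1$, which gives $\dd f(\vc{e}_1)(\vc{e}_1)=2\ip{\vc{e}_1-\vc{y}}{\vc{e}_1}=-2$. The left-hand side of \eqref{eq:false} is therefore $-1$.

The step that breaks is the sum rule \cite[Corollary~10.9]{RW09}. It requires a qualification condition, which fails here because $C$ and $\R_+^2$ have opposite normals at $\vc{e}_1$. Theorem~\ref{thm:main} shows that the main theorem of \cite{Jal20} is nevertheless true as stated.

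\end{document}
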